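# Short Proofs for Stationary Graph Processes and Their Spectral Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph signal can be called stationary because of how it is generated or because of how it is correlated. Marques, Segarra, Leus, and Ribeiro proved that the two notions agree when the graph shift is normal and has distinct eigenvalues. This note proves their theorem with one cycle of three short implications, without the graph Fourier transform or the theorem on simultaneous diagonalization. The argument also constructs the white input, allows singular covariances, and gives a real filter and a real input for real data. The variance formulas for their three nonparametric spectral estimators are then obtained from a single rotation of two Gaussian vectors, with no appeal to a fourth-moment formula.

## I. Introduction

Periodic stationary signals in time have three familiar descriptions. They are filtered white noise, their correlations do not change under delays, and their Fourier coefficients are uncorrelated. Graph signal processing replaces the delay by a matrix supported on a graph, and each description then suggests a definition of stationarity. A power spectral density (PSD) is useful on graphs largely because these definitions agree.

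Graph stationarity was introduced by Girault [2] and developed for Laplacians by Perraudin and Vandergheynst [3]. The equivalence for normal shifts is the main structural result of Marques et al. [1, Prop. 1]. Its proof takes place in the graph frequency domain and fits a filter to the square root of the PSD by solving a Vandermonde system. Later extensions refer to [1] for this proof [7] and for the analysis of the periodogram [8]. The closest related argument is in [5]. It assumes that the covariance is a polynomial in the shift and uses Lagrange interpolation of square roots to represent the process as filtered white noise. Lagrange interpolation also appears in [3], and square roots of polynomial filters are treated in [6, Cor. 2.8]. A proof could also be built on the description of commuting filters in [4, Thm. 1], but that would move the work into a citation.

The aim here is a self-contained proof that needs less. After fixing terminology (Sec. II), we prove the equivalence (Sec. III). We start from the classical observation that *every* zero-mean process is the square root of its covariance applied to a white input. The only question is then whether this square root is a polynomial in the shift. The original proof is already short, and the filter we obtain is the same one, so the gain lies in the steps and prerequisites removed (Remark 1). We then turn to the bias and variance of PSD estimators (Sec. IV), where one short argument replaces the three appendices of [1].

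**Notation:** The symbols $X^*$, $X^T$, and $X^H$ denote conjugate, transpose, and conjugate transpose. The product $\circ$ and the squared modulus $|\cdot|^2$ act entrywise. The operator $\operatorname{diag}$ turns a vector into a diagonal matrix and extracts the diagonal of a matrix. Equalities between random variables hold almost surely.

## II. Graph Signals and Filters

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A shift on a graph with $N$ nodes is a matrix $S\in\mathbb F^{N\times N}$ whose off-diagonal entries are supported on the edges. It is *normal* if $SS^H=S^HS$. A *graph filter* is a matrix $h(S)=\sum_{l=0}^{N-1}h_lS^l$ with $h_l\in\mathbb F$.

A *process* is a zero-mean, square-integrable random vector $x\in\mathbb F^N$, with covariance $C=\mathbb E[xx^H]$. It is *white* if $C=I$, that is, if its entries are orthonormal for the inner product $\mathbb E[yz^*]$.

We assume that the probability space carries at least one white process. Otherwise Def. 1 below would hold for no process, not even $x=0$. The assumption can always be met by adjoining $N$ independent random signs. It says that the zero-mean square-integrable variables form a space of dimension at least $N$, so any smaller orthonormal family of them extends to one of size $N$.

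## III. Weak Stationarity of Random Graph Processes

The notions to be compared are those of [1].

**Definition 1.** The process $x$ is stationary in $S$ in the filtering sense if $x=h(S)w$ for some graph filter $h(S)$ and some white process $w$.

**Definition 2.** The process $x$ is stationary in $S$ in the moment sense if it satisfies either of the following conditions.

(a) For all integers $a\ge0$ and $b\ge c\ge0$,
$$
\mathbb E\big[(S^ax)\big((S^H)^bx\big)^H\big]=\mathbb E\big[(S^{a+c}x)\big((S^H)^{b-c}x\big)^H\big].
$$

(b) The matrices $C$ and $S$ are simultaneously diagonalizable, that is, $\mathbb C^N$ has a basis of common eigenvectors.

Written out, condition (a) is
$$
S^aCS^b=S^{a+c}CS^{b-c}. \tag{1}
$$

**Proposition 1** ([1, Prop. 1]). *Let $S$ be normal with $N$ distinct eigenvalues $\lambda_1,\dots,\lambda_N$. Then Defs. 1, 2.a, and 2.b are equivalent, both for $\mathbb F=\mathbb R$ and for $\mathbb F=\mathbb C$.*

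*Proof:* **1 ⇒ 2.a.** The covariance $C=h(S)h(S)^H$ is a polynomial in $S$ and $S^H$, so it commutes with $S$. Both sides of (1) therefore equal $S^{a+b}C$.

**2.a ⇒ 2.b.** With $(a,b,c)=(0,1,1)$, equation (1) reads $CS=SC$. Hence $C$ maps each eigenspace of $S$ into itself. These eigenspaces are $N$ lines spanning $\mathbb C^N$, so an eigenbasis of $S$ is also one of $C$.

**2.b ⇒ 1.** Write $C=U\operatorname{diag}(\sigma)^2U^H$ with $U\in\mathbb F^{N\times N}$ unitary and $\sigma\ge0$. The entries of $U^Hx$ are orthogonal, with norms $\sigma_k$. Normalize the nonzero ones and complete them to an orthonormal zero-mean family $\xi_1,\dots,\xi_N$, so that $U^Hx=\operatorname{diag}(\sigma)\xi$. Then $w=U\xi$ is white and
$$
x=C^{1/2}w,\qquad C^{1/2}:=U\operatorname{diag}(\sigma)U^H. \tag{2}
$$
Note that $C^{1/2}$ acts as $\sqrt p$ on the eigenspace of $C$ with eigenvalue $p$. Now take a basis with $Sv_k=\lambda_kv_k$ and $Cv_k=p_kv_k$, and set
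$$
h(t)=\sum_{k=1}^N\sqrt{p_k}\,\prod_{j\ne k}\frac{t-\lambda_j}{\lambda_k-\lambda_j}. \tag{3}
$$
This polynomial has degree less than $N$, and $h(S)v_k=\sqrt{p_k}\,v_k=C^{1/2}v_k$ for every $k$. Thus $h(S)=C^{1/2}$ and $x=h(S)w$. If $\mathbb F=\mathbb R$, then $S$ and $C^{1/2}$ are real, so each $h_l$ may be replaced by its real part. ∎

The second step applies to every eigenbasis of $S$. In particular, if $S=V\Lambda V^H$ with $V$ unitary, then the graph Fourier transform (GFT) $V^H$ diagonalizes the covariance:
$$
V^HCV=P:=\operatorname{diag}(p). \tag{4}
$$
The vector $p$ is the PSD of $x$.

**Remark 1 (Comparison with [1]).** The original argument proves four implications, and the one above proves three.

| Step | In [1] | Here |
|---|---|---|
| 1 ⇒ 2.a | Diagonalize $S$ unitarily, compute the frequency response to get 2.b, then substitute into (1) | $S$ commutes with $S^H$ |
| 2.a ⇒ 2.b | Cite the theorem on commuting diagonalizable matrices | An invariant line consists of eigenvectors |
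| 2.b ⇒ 1 | Invoke invertibility of a Vandermonde matrix | Evaluate (3) |
| White input | Not constructed; only covariances are matched | Given by (2) |
| Real filter and input for real data | Not addressed | Included |

Beyond basic facts about bases, the proof uses only the spectral theorem for the Hermitian matrix $C$. The original needs it as well, in addition to the version for normal matrices. Diagonalizing $C$ instead of $S$ is also what makes the real case immediate, since $U$ is real even when the GFT is not.

Formula (3) is Lagrange's solution of the Vandermonde system in [1], and this much interpolation is contained in the statement itself. Indeed, take $\mathbb F=\mathbb C$ and let $x$ be a unit-variance multiple of a unit eigenvector $v_k$. Def. 1 then yields a polynomial with $|h(\lambda_j)|=\delta_{jk}$, which is a Lagrange basis polynomial up to a phase.

**Remark 2 (Role of the hypotheses).** Normality enters only in 1 ⇒ 2.a, so 2.a ⇒ 2.b ⇒ 1 holds for *every* shift with distinct eigenvalues. For 1 ⇒ 2.a, normality is necessary. To see this, let $N\ge2$. The covariances of $(I+S)w$ and $(I-S)w$ differ by $2(S+S^H)$, and if both commute with $S$, then so does $S^H$.

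Distinctness cannot be dropped either. For $S=I$, every process satisfies Def. 2, while Def. 1 forces $C$ to be a multiple of $I$. Defs. 2.a and 2.b do remain equivalent for all normal shifts, as noted in [1]. In one direction, diagonalize the Hermitian restriction of $C$ to each eigenspace of $S$. In the other, matrices with a common eigenbasis commute.

## IV. Nonparametric PSD Estimation

In this section $x$ is real, $S=V\Lambda V^H$ is normal, and (4) holds. Repeated eigenvalues are allowed. Define
$$
\tilde x=V^Hx,\qquad \Gamma=\mathbb E[\tilde x\tilde x^T]=PV^HV^*.
$$
When $S$ is real and symmetric we take $V$ real, as in [1], and then $\Gamma=P$. As is customary for time series [10], we treat the estimators together as quadratic functions of the data.

**Proposition 2.** *Let $A_1,\dots,A_M\in\mathbb C^{N\times N}$ be deterministic, and let $\hat p=\sum_m|A_m\tilde x|^2$. Then*
$$
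\mathbb E[\hat p]=\sum_m|A_m|^2\,p. \tag{5}
$$
*If $x$ is Gaussian, the covariance matrix of $\hat p$ is*
$$
\Sigma=\sum_{m,m'}\Big(\big|A_mPA_{m'}^H\big|^2+\big|A_m\Gamma A_{m'}^T\big|^2\Big). \tag{6}
$$

*Proof:* See the Appendix. ∎

The results of [1] follow by substitution, including those stated in its appendices for nonsymmetric shifts. Every variance statement below assumes that $x$ is Gaussian.

### A. Periodogram

Take $M=1$ and $A_1=I$. The vector $|\tilde x|^2$ has mean $p$ and covariance $P^2+|\Gamma|^2$. Its average over $R$ independent realizations is therefore unbiased, with covariance
$$
\Sigma_{\rm pg}=\frac1R\big(P^2+|\Gamma|^2\big).
$$
For symmetric shifts this equals $(2/R)P^2$, which is [1, Prop. 2].

### B. Windowed Average Periodogram

Given windows $w_1,\dots,w_M\in\mathbb R^N$, let $\tilde W_m=V^H\operatorname{diag}(w_m)V$ and $\tilde W_{mm'}=\tilde W_m\circ\tilde W_{m'}^*$. The estimator $\hat p_{\mathcal W}=M^{-1}\sum_m|V^H\operatorname{diag}(w_m)x|^2$ corresponds to $A_m=\tilde W_m/\sqrt M$. Since $\operatorname{diag}(\tilde W_mP\tilde W_{m'}^H)=\tilde W_{mm'}p$, we obtain
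$$
\mathbb E[\hat p_{\mathcal W}]=\frac1M\sum_m\tilde W_{mm}\,p,
$$
$$
\operatorname{tr}\Sigma_{\mathcal W}=\frac1{M^2}\sum_{m,m'}\Big(\|\tilde W_{mm'}p\|_2^2+\big\|\operatorname{diag}(\tilde W_m\Gamma\tilde W_{m'}^T)\big\|_2^2\Big).
$$
For symmetric shifts all these matrices are real and $\Gamma=P$, so the two terms coincide. This gives [1, Props. 3 and 4]. Equation (6) provides the off-diagonal entries of $\Sigma_{\mathcal W}$ as well.

### C. Filter Banks

Let the $k$th filter have frequency response $\tilde q_k$, and put $d_k=|\tilde q_k|^2$. Its output energy is $\|\operatorname{diag}(\tilde q_k)\tilde x\|_2^2=d_k^T|\tilde x|^2$, a linear function of the vector in Sec. IV-A. It therefore has mean $d_k^Tp$ and variance $d_k^T(P^2+|\Gamma|^2)d_k$. For symmetric shifts the variance is $2\|d_k\circ p\|_2^2$, which is [1, Prop. 6].

## V. Conclusion

The equivalence of the definitions of graph stationarity was reduced to whitening, one commutation, and one interpolation formula. Each hypothesis on the shift serves a single direction, and the resulting representation holds almost surely, over either field and for covariances of any rank. The means and variances of periodograms, windowed periodograms, and filter banks were derived together from second moments and a Gaussian symmetry.

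## Appendix

### Proof of Prop. 2

By (4), the entries of $\tilde x$ are orthogonal with squared norms $p_j$. Hence $\mathbb E\,|[A_m\tilde x]_k|^2=\sum_j|[A_m]_{kj}|^2p_j$, which gives (5).

For (6), let $u$ and $v$ be complex linear forms in the Gaussian vector $x$. Let $x'$ be an independent copy of $x$, and let $u',v'$ be the same forms evaluated at $x'$. Then
$$
2\operatorname{cov}(|u|^2,|v|^2)=\mathbb E\big[(|u|^2-|u'|^2)(|v|^2-|v'|^2)\big].
$$
The pairs $(x,x')$ and $(x+x',\,x-x')/\sqrt2$ are zero-mean Gaussian with equal covariances, so they have the same law. Substituting the second for the first turns the right side into
$$
\mathbb E\big[(uu'^*+u^*u')(vv'^*+v^*v')\big].
$$
Each of the four products factors by independence, and so
$$
\operatorname{cov}(|u|^2,|v|^2)=|\mathbb E[uv^*]|^2+|\mathbb E[uv]|^2. \tag{7}
$$
For $u=[A_m\tilde x]_k$ and $v=[A_{m'}\tilde x]_l$, the two expectations are $[A_mPA_{m'}^H]_{kl}$ and $[A_m\Gamma A_{m'}^T]_{kl}$. Summing over $m$ and $m'$ proves (6). ∎

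Identity (7) is a classical case of Isserlis' formula [9], and the rotation is a standard device for decoupling Gaussian quadratic forms (see [11] for decoupling in general). Neither is claimed as new.
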